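# Dependent Rounding in $O(m\log\log n)$ Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gandhi, Khuller, Parthasarathy and Srinivasan showed how to round values on the edges of a bipartite graph so that marginals and degrees are preserved and the edges at each vertex are negatively correlated. With $n$ vertices and $m$ edges their scheme takes $O(nm)$ time, and dynamic trees reduce this to $O(m\log(n^2/m))$. We obtain the same three guarantees, exactly, in expected time

- $O(m\log\log n)$ on every graph;
- $O(m)$ when $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$; and
- $O(m\log(2w))$ when the values have $w$ binary digits, where bit-by-bit rounding takes $O(mw)$.

The first two bounds hold for arbitrary real values, with unit-cost arithmetic that includes the floor and the integer logarithm. They hold on a word RAM when the values have a common denominator polynomial in $n$. The third holds on a word RAM whose words can store the values. The method also applies to unbiased rounding of flows.

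## 1 Introduction

A fractional solution often has to be rounded under constraints that tolerate no error: a job goes to one machine, or a server sends one page per time slot. When these constraints are the degrees of a bipartite graph, the standard tool is the dependent rounding of Gandhi, Khuller, Parthasarathy and Srinivasan [11]. This paper is about how fast it can be done.

The input is a bipartite graph $(A,B,E)$ with $n$ vertices, none isolated, and $m$ edges, together with a vector $x\in[0,1]^E$. The output is a random vector $X\in\{0,1\}^E$ with the following properties.

**(P1): Marginal distribution.** $\Pr[X_e=1]=x_e$ for each edge $e$.

**(P2): Degree-preservation.** For each vertex $v$, with $d_v=\sum_{e\ni v}x_e$, we always have $\sum_{e\ni v}X_e\in\{\lfloor d_v\rfloor,\lceil d_v\rceil\}$.

**(P3): Negative correlation.** If all edges of a set $S$ share a vertex and $b\in\{0,1\}$, then
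$$\Pr\Big[\bigwedge_{e\in S}(X_e=b)\Big]\le\prod_{e\in S}\Pr[X_e=b].$$

The main theorem of [11] (Theorem 2.3 there) achieves these properties in $O(nm)$ time, and in linear time on stars. Two faster methods are known. Doerr [7] removes one binary digit at a time, which takes $O(mw)$ time for $w$-digit values. Kang and Payor [16] round arbitrary flows in $O(m\log(n^2/m))$ time, using the dynamic trees of Sleator and Tarjan [19]. They do not discuss (P3), but it follows for their algorithm from Lemma 2.1 below. To our knowledge these are the best previous bounds. For values with $\Theta(\log n)$ digits and $m\le n^{2-\epsilon}$, both are $\Theta(m\log n)$.

We replace the logarithm by a double logarithm, and remove it on polynomially dense graphs. All logarithms are to base 2. Define
$$\ell(n,m)=\log\left(2+\frac{\log n}{\log(2+m/n)}\right).$$
Our main result, Theorem 4.5, is that **(P1), (P2) and (P3) can be achieved in expected time $O(m\,\ell(n,m))$.** This is $O(m\log\log n)$ in general, and it is the optimal $O(m)$ when $m\ge n^{1+\epsilon}$. It is asymptotically below the bound of [16] whenever $m=o(n^2)$. For $w$-digit values we also obtain expected time $O(m\log(2w))$, an exponential improvement on [7] in the dependence on $w$. The three properties hold exactly. Our time bounds are expectations, whereas the earlier ones are worst-case.

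**Model of computation.** As in [11], arithmetic, comparisons and coin flips of a given bias take unit time. We also charge unit time for $\lfloor z\rfloor$ and $\lfloor\log z\rfloor$. These are needed only for $|z|\le 2^{O(\log^2m)}$ and for $2^{-O(\log^2 m)}\le z\le 2^{O(\log^2 m)}$, respectively. If the values are given with a common denominator $m^{O(1)}$, a word RAM with $\Theta(\log m)$-bit words and random words suffices. The bound for $w$-digit values holds on a word RAM with $\Theta(w+\log m)$-bit words.

**The approach.** An edge whose value is far from 0 and 1 can absorb many small changes, so we may contract it while working on low-order digits. After contracting trees of such edges, few vertices remain. Many edges then agree in a whole block of digits, and they form cycles on which that block can be cleared in one pass. Edges with values near 0 or 1 cannot be contracted, but they tend to become integral soon after they are first moved. A recursion that halves the block length combines these two facts. Each edge costs constant expected time per level of the recursion.

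**Organization of the paper.** Section 2 describes the kind of random process we use and shows that it gives (P1)–(P3). Section 3 treats values with few digits, and Section 4 treats arbitrary reals. Section 5 gives applications. Section 6 discusses related work, the origins of the ingredients, and open problems.

**A note to the reader.** Sections 2 and 3 contain the main idea, and already give $O(m\log\log n)$ for values with $O(\log n)$ binary digits.

## 2 Cycle Walks

### 2.1 From bipartite graphs to networks

A *network* is a directed multigraph, possibly with loops, that has no isolated vertices. We discard isolated vertices whenever they arise. For a vector $y$ on the edges, the *divergence* $\partial y(v)$ is the sum of $y_e$ over edges leaving $v$ minus the sum over edges entering $v$. A vector with entries in $[0,1]$ is *balanced* if all its divergences are integers.

The *slack* of an edge is $s_e=\min\{y_e,1-y_e\}$, and the edge is *floating* if $s_e>0$. The *$Q$-cell* of a value $z$ is the interval $[Q\lfloor z/Q\rfloor,\,Q\lceil z/Q\rceil]$. We always take $Q\le1$ to be a power of two, so the cell of a value in $[0,1]$ lies in $[0,1]$.

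A *cycle* means a simple cycle of the underlying undirected multigraph, with a direction of traversal. Loops and pairs of parallel edges count as cycles. The vector $\chi_C$ is $+1$ on edges that $C$ traverses forward, $-1$ on edges it traverses backward, and $0$ elsewhere. Thus $\partial\chi_C=0$.

A *cycle step* replaces $y$ by $y+\xi\chi_C$. Here $C$ is determined by the past, $\xi$ has mean zero given the past, and every possible outcome has its entries in $[0,1]$. A *cycle walk* is a sequence of cycle steps whose length is bounded in terms of the input. A cycle walk preserves all divergences, and each $y_e$ is a martingale. For example, one step on a loop moves its value to an end of its $Q$-cell. We call this *rounding the loop* to a multiple of $Q$.

Given $(A,B,E)$ and $x$, direct all edges from $A$ to $B$ and add a vertex $r$. Add an edge from $r$ to each $v\in A$ and an edge from each $v\in B$ to $r$, in both cases with value $d_v-\lfloor d_v\rfloor$. The divergence is $\lfloor d_v\rfloor$ at $v\in A$ and $-\lfloor d_v\rfloor$ at $v\in B$. Divergences sum to zero, so the resulting vector is balanced. This network has $n+1$ vertices and at most $3m$ edges.

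**Lemma 2.1** *If a cycle walk on this network always ends at an integral vector, then the restriction $X$ of that vector to $E$ satisfies (P1), (P2) and (P3).*

**Proof:** The argument is that of [11]. Property (P1) is the martingale property. The degree of $v$ in $X$ equals $\lfloor d_v\rfloor$ plus the final value of the edge between $v$ and $r$. That value is 0 or 1, and it is 0 almost surely if it started at 0. This gives (P2).

For (P3), let $S\subseteq E$ be a set of edges at $v$. They all leave $v$ or all enter $v$. A cycle contains at most two of them, and if it contains two, then $\chi_C$ has opposite signs on them. As a function of $\xi$, the product $\prod_{e\in S}(y_e+\xi\chi_C(e))$ is therefore affine or of the form $c(y_e+\xi)(y_f-\xi)$ with $c\ge0$. In both cases it is concave. So $\prod_{e\in S}y_e$ is a supermartingale, which proves the case $b=1$. The same reasoning applies to $\prod_{e\in S}(1-y_e)$. □

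It remains to compute, for a balanced vector on any network, the endpoint of a cycle walk that ends at an integral vector. We will not have time to write down the individual steps.

### 2.2 Tools

Let $F$ be a forest in a network $H$, where vertices not touched by $F$ count as one-vertex trees. Root each tree, and for $f\in F$ let $U_f$ be the set of vertices below $f$ in its tree. The network $H/F$ is obtained by contracting each tree. It keeps all edges outside $F$, including those that become loops.

**Lemma 2.2**

*(a) If all divergences and all values outside $F$ are multiples of $Q$, then so are the values on $F$.*

*(b) Let $g$ be a vector on the edges outside $F$ with zero divergence in $H/F$. It has a unique extension to $F$ with zero divergence in $H$. The extension is computable in linear time, and*
$$|g_f|\le\sum\{|g_e|:\ e\notin F\text{ has exactly one end in }U_f\}.\tag{1}$$

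*(c) Every cycle of $H/F$ can be extended by edges of $F$ to a cycle of $H$.*

**Proof:** The only edge of $F$ with exactly one end in $U_f$ is $f$. So for any vector $g$, the total divergence of $U_f$ is $\pm g_f$ plus a signed sum over the edges in (1). This proves (a).

In (b), these totals must vanish. This determines each $g_f$, by subtree sums, and gives (1). Conversely, if they vanish, then so does the divergence at each non-root vertex, and the hypothesis takes care of the roots.

For (c), the cycle passes through each contracted tree at most once. Join its points of entry and exit by the tree path. The trees are vertex-disjoint, so the result is simple. □

Lemma 2.2 lets us *run a walk in $H/F$*. We regard each step as taking place on the extended cycle in $H$, but we record changes only outside $F$. At the end we update $F$ once, using (b). This is a cycle walk in $H$ provided that the values on $F$ remain in $[0,1]$ throughout, which we will check using (1). Contractions can be nested. In all probabilistic statements, $y$ refers to the true walk, in which every step is applied at once to its fully extended cycle.

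The next lemma says that a small slack rarely grows much.

**Lemma 2.3** *Let $D\ge2$ and let $c\ge0$ be an integer. Suppose that $s_e\le D^cq$ at some stopping time of a cycle walk. Given the past, the expected number of integers $i\ge0$ for which $s_e\ge D^iq$ holds then or later is at most $c+2$.*

**Proof:** Let $Z$ be the distance from $y_e$ to the point of $\{0,1\}$ that was nearest at the stopping time. Then $Z$ is a nonnegative martingale and $Z\ge s_e$. By the maximal inequality, $Z$ reaches $D^iq$ with probability at most $D^{c-i}$. Finally, $\sum_{i\ge0}\min\{1,D^{c-i}\}\le c+2$. □

We also use the fact that a multigraph can be *peeled* in linear time, that is, partitioned into edge-disjoint cycles and one forest. To do this, grow a path along unused edges. When it meets itself, remove the cycle. When its last vertex has no unused edge, move its last edge to the forest. If all degrees are even, then so are the degrees in the forest, and the forest is empty.

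## 3 Values with Few Digits

### 3.1 Edges with equal remainders

We first show how to clear a block of $\log D$ digits from all but a few edges of a network with few vertices.

**Lemma 3.1** *Let $D\ge2$ be a power of two, and let $Q=Dq\le 1$ be a power of two. Consider a network with $h$ edges whose values are multiples of $q$. Let $\nu$ be the number of vertices that meet an edge other than a loop. In expected time $O(h+\nu D)$ we can perform a cycle walk that keeps each value in its initial $Q$-cell and leaves at most $\nu D/2$ values that are not multiples of $Q$.*

**Proof:** Round each loop to a multiple of $Q$. If $\nu=0$ we are done. Otherwise, say that an edge has *type* $t\in\{1,\dots,D/2\}$ if its value is at distance $tq$ from the nearest multiple of $Q$. Keep a list of the edges of each type.

Process the types in nondecreasing order of the largest power of two dividing $t$. For type $t$, peel the edges in its list and set the forest aside for good. On each of the cycles, take a step with $\xi=\pm tq$, each sign with probability $1/2$.

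An edge on such a cycle stays in its cell, and it becomes a multiple of $Q$ with probability at least $1/2$. If it does not, then $t<D/2$ and its new type is $\min\{2t,D-2t\}$. This number is divisible by a higher power of two than $t$ is. So the new type has not yet been processed, and we add the edge to its list.

Each edge enters at most two lists in expectation, and each type costs $O(\nu)$ plus the length of its list. At the end, only the $D/2$ forests contain values that are not multiples of $Q$. □

### 3.2 The recursive scheme

Let $\mathcal D=\{2,4,16,256,\dots\}$ be the set of numbers $2^{2^i}$ with $i\ge 0$. The procedure $\mathrm{Coarsen}(H,q,D)$ takes $D\in\mathcal D$ and a power of two $q$ with $Q=Dq\le1$. It requires the following.

**(I)** All values in $H$ are multiples of $q$, and all divergences in $H$ are multiples of $Q$.

Its task is to make all values multiples of $Q$.

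**Step 1.** Delete from $H$ the edges whose values are already multiples of $Q$. Let $h$ be the number of remaining edges. If $h=0$, return.

**Step 2.** If $D=2$, peel $H$ into cycles. On each cycle take a step with $\xi=\pm q$, each sign with probability $1/2$. Return.

**Step 3.** Call an edge *heavy* if its slack is at least $D^8Q$, and *light* otherwise. Find a maximal forest $F_0$ of heavy edges and root its trees. Visit the vertices from the leaves upward. The *weight* of $v$ is its degree in $H$ plus the weights of those children whose edges to $v$ have not been cut. If $v$ is not a root and has weight at least $8D$, cut the edge to its parent. Let $F$ consist of the edges of $F_0$ that were not cut.

**Step 4.** In $H/F$, apply Lemma 3.1 to the subnetwork of heavy edges. Delete those that have become multiples of $Q$. Let $H'$ be what remains of $H/F$, including all the light edges.

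**Step 5.** If $H'$ has edges, call $\mathrm{Coarsen}(H',q,\sqrt D)$ and then $\mathrm{Coarsen}(H',\sqrt D\,q,\sqrt D)$.

**Step 6.** Update the values on $F$ by Lemma 2.2(b).

Deletions are local to a call. In particular, both calls in Step 5 receive all of $H'$.

### 3.3 Analysis

**Lemma 3.2** *For each $f\in F$, fewer than $8D$ edges of $H$ have an end in $U_f$. At most $h/4$ heavy edges belong to $H'$. The expected time of a call, apart from its recursive calls, is linear in the number of edges it receives.*

**Proof:** The weight of a vertex is the total degree of its subtree in $F$. For the lower end of an uncut edge this is less than $8D$, which is the first claim.

The subtrees below the cut edges are disjoint, and each has total degree at least $8D$. So there are at most $2h/(8D)$ cuts. The trees of $F_0$ that contain a cut therefore break into at most $h/(2D)$ pieces in all.

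Both ends of a heavy edge lie in the same tree of $F_0$. If that tree contains no cut, the edge either belongs to $F$ or is a loop of $H/F$. Hence $\nu\le h/(2D)$ in Step 4. By Lemma 3.1, at most $h/4$ heavy edges survive, and Step 4 takes expected time $O(h)$. The other steps take linear time. □

**Lemma 3.3** *Under (I), $\mathrm{Coarsen}(H,q,D)$ performs a cycle walk that ends with all values multiples of $Q$. At no time does a value differ from its initial value by more than $D^8Q$.*

**Proof:** Deleting multiples of $Q$, contracting edges and taking cycle steps all keep the divergences multiples of $Q$. We use induction on $D$.

Let $D=2$. After Step 1 every value is an odd multiple of $q$ and every divergence is an even multiple of $q$. So all degrees are even, and peeling leaves no forest. Step 2 moves each value to an end of its $Q$-cell.

Let $D\ge4$. The first recursive call satisfies (I). By induction it makes the values in $H'$ multiples of $\sqrt D\,q$, so the second call satisfies (I) too. Steps 4 and 5 thus form a cycle walk in $H/F$, at the end of which all values outside $F$ are multiples of $Q$.

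During this walk, an edge outside $F$ moves by at most $Q$ in Step 4, and by at most $(\sqrt D)^8Q$ in each recursive call. Its displacement never exceeds $3D^4Q$. By (1) and Lemma 3.2, the displacement of an edge of $F$ never exceeds
$$8D\cdot3D^4Q\le D^8Q.$$
The edges of $F$ are heavy, so their values stay in $[0,1]$. The walk is therefore a cycle walk in $H$. By Lemma 2.2(a), the final values on $F$ are multiples of $Q$. □

**Lemma 3.4** *If $H$ has $h_0$ edges, then $\mathrm{Coarsen}(H,q,D)$ takes expected time $O(h_0(1+\log\log D))$.*

**Proof:** Let $N$ be the total number of edges received by all calls in the recursion. By Lemma 3.2, the expected time is $O(\mathbf E[N])$. Let $L$ be the total number of light edges over all calls that reach Step 3. Each call has at most two children. Each child receives the light edges of its parent and at most a quarter as many heavy edges as the parent received. Thus $N\le h_0+2L+N/2$, or
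$$N\le2h_0+4L.\tag{2}$$

To bound $L$, fix an edge $e$ and a level of the recursion, with parameter $D'\ge4$. The calls at this level have second arguments $q_j=(D')^jq$ and occur in increasing order of $j$, although some may be skipped.

Suppose that $e$ is light in call $j$. At the start of that call, $y_e$ is a multiple of $q_j$. It is not an integer, since $e$ survived Step 1. Therefore
$$q_j\le s_e<(D')^9q_j.$$
Apply Lemma 2.3, with $c=9$, at the start of the first call of this level in which $e$ is light. It follows that $e$ is light in at most 11 calls of this level in expectation.

There are $\log\log D$ levels with $D'\ge4$. So $\mathbf E[L]\le11h_0\log\log D$, and (2) completes the proof. □

**Theorem 3.5** *Let $y$ be a balanced vector on a network with $m$ edges, with all values multiples of $2^{-w}$, where $w\ge1$. A cycle walk from $y$ to an integral vector can be performed in expected time $O(m\log(2w))$, on a word RAM with $\Theta(w+\log m)$-bit words.*

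**Proof:** Increase $w$ to a power of two and call $\mathrm{Coarsen}(H,2^{-w},2^w)$. All numbers and probabilities that occur have $O(w+\log m)$ binary digits. □

### 3.4 A variant for dense networks

On a dense network the lowest levels of the recursion can be omitted.

**Lemma 3.6** *Let $D_0\le D$ both lie in $\mathcal D$, and let $H$ have $h_0$ edges and at most $n$ vertices. Under (I), a cycle walk that makes all values multiples of $Dq$ can be performed in expected time*
$$O\left(h_0\Big(1+\log\frac{\log D}{\log D_0}\Big)+nD_0\log D\right).$$

**Proof:** Run Coarsen, but replace each call with parameters $(q',D_0)$ by the following. Apply Lemma 3.1 to the whole network of the call. At most $nD_0/2$ edges remain that are not multiples of $D_0q'$. On these edges, run Steps 1 and 2 with units $q',2q',\dots,D_0q'/2$ in turn.

Every value stays in its $(D_0q')$-cell and ends at a multiple of $D_0q'$. So the induction in Lemma 3.3 goes through. Such a call takes expected time linear in its number of edges, plus $O(nD_0\log D_0)$. There are at most $\log D/\log D_0$ of these calls. The proof of Lemma 3.4 applies to the $\log(\log D/\log D_0)$ levels above them. □

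## 4 Arbitrary Real Values

Let $y$ now be any balanced vector on a network $H$ with $n$ vertices and $m\ge2$ edges. Truncating the values would destroy both balance and the marginals. Instead we use three cycle walks, each taking linear expected time, to reach values with $O(\log^2m)$ digits.

Let $\Lambda$ be the least power of two with $\Lambda\ge4m$, and let $J=\lceil\log m\rceil$. We use the following known result, but only on few edges or with small probability.

**Fact (cycle cancelling with dynamic trees [19], [16, §§3.3 and 4]).** *Given any values in $[0,1]$ on a network with $h$ edges, and a power of two $\tau\le1$, one can perform in $O(h\log(2h))$ time a cycle walk that keeps each value in its $\tau$-cell and ends with the non-multiples of $\tau$ forming a forest.*

This is the algorithm of [16, §4] applied to $y/\tau$. It inserts the edges into a forest one at a time and cancels each cycle as it closes. Flow conservation is used there only to conclude that the final forest is empty.

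### 4.1 Opening a gap

**Lemma 4.1** *In $O(m)$ time we can find a power of two $\tau$ with $\Lambda^{-6J-1}\le\tau<1$, and perform a cycle walk after which every slack is either at most $\varepsilon=\tau\Lambda^{-4}$ or at least $\tau/2$.*

**Proof:** The intervals $[\Lambda^{-6(j+1)},\Lambda^{-6j})$ for $1\le j\le J$ are disjoint. So one of them, say $[\sigma\Lambda^{-6},\sigma)$, contains the slacks of at most $m/J$ edges. Call these edges *middle*. Call an edge *big* if its slack is at least $\sigma$, and *tiny* if its slack is below $\sigma\Lambda^{-6}$. Put $\tau=\sigma/\Lambda$.

Let $F$ be a maximal forest of big edges. Apply the Fact to the middle edges in $H/F$, with unit $\tau$. This takes time $O((m/J)\log m)=O(m)$. By (1), an edge of $F$ is never displaced by more than $m\tau\le\sigma/4$. So this is a cycle walk in $H$, and every big edge retains slack at least $3\sigma/4\ge\tau/2$. Tiny edges do not move.

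The middle edges that are not multiples of $\tau$ now form a forest $R$ in $H/F$. Let $e\in R$, and let $U$ be the set of vertices of $H$ on one side of $e$ in its tree of $R$. No big edge has exactly one end in $U$, and $e$ is the only edge of $R$ that does.

The total divergence of $U$ is an integer. It equals $\pm y_e$, plus multiples of $\tau$, plus a signed sum of values of tiny edges. Hence $y_e$ is within $m\sigma\Lambda^{-6}\le\varepsilon$ of a multiple of $\tau$. It follows that every middle edge has slack at most $\varepsilon$ or at least $\tau-\varepsilon\ge\tau/2$. □

### 4.2 Removing the small slacks

Next we set all edges below the gap to their nearest integers. The bias that this causes is cancelled exactly by a rare move in the opposite direction.

**Lemma 4.2** *From the outcome of Lemma 4.1, we can perform in $O(m)$ expected time a cycle walk after which every slack is either $0$ or at least $\tau/4$.*

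**Proof:** Call an edge *small* if its slack is at most $\varepsilon$, and *large* otherwise. Let $F$ be a maximal forest of large edges. On each small edge, let $g_e$ be the change that takes $y_e$ to the nearest integer. On large edges outside $F$, let $g_e=0$.

Only small edges join different trees of $F$. So the total divergence of a tree is a signed sum of values of small edges. This sum is an integer both before and after the change $g$, and it changes by at most $m\varepsilon<1$. Hence it does not change. By Lemma 2.2(b), we can extend $g$ to $F$ in linear time so that $\partial g=0$ and $|g_e|\le m\varepsilon$ for all $e$.

By the usual flow decomposition, computable in $O(m^2)$ time, we can write
$$g=\sum_{i=1}^m\lambda_i\chi_{C_i},\qquad\lambda_i\ge0,$$
where each nonzero entry of $\lambda_i\chi_{C_i}$ has the sign of the corresponding entry of $g$. We pad with zero terms if necessary. Then $\lambda_i\le m\varepsilon$, and every partial sum lies coordinatewise between $0$ and $g$.

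Let $p=\Lambda^{-2}$, and consider the following walk. For $i=1,\dots,m$, take a step on $C_i$ with
$$\xi=\begin{cases}\lambda_i&\text{with probability }1-p\quad(\text{success}),\\ -\lambda_i(1-p)/p&\text{with probability }p\quad(\text{failure}),\end{cases}$$
and stop at the first failure. Each step has mean zero. No edge is ever displaced by more than
$$m\varepsilon+m\varepsilon\Lambda^2\le\varepsilon\Lambda^3\le\tau/4.$$
So large edges keep slack at least $\tau/4$. A small edge moves toward its nearest integer without passing it, except for at most one move away, of size at most $1/4$. Thus all values stay in $[0,1]$, and this is a cycle walk.

To carry it out, first flip all $m$ coins. If all are successes, replace $y$ by $y+g$ without computing the decomposition. This vector has the required slacks. Otherwise, compute the decomposition and follow the walk to its first failure. Then apply the Fact with unit $1$, which makes $y$ integral by Lemma 2.2(a). This second case costs $O(m^2)$ and has probability at most $mp\le1/m$. □

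### 4.3 Shortening the values

For a floating edge, define
$$\kappa_e=\lfloor\log s_e\rfloor,\qquad u_e=2^{\kappa_e}/\Lambda,$$
using the current slacks. Let $T$ be a maximum-weight spanning forest of the floating edges for the weights $\kappa_e$. It can be found in linear expected time [17]. The floating edges outside $T$ will be called *chords*.

**Lemma 4.3** *In $O(m)$ time we can perform a cycle walk after which each chord $e$ is a multiple of $u_e$ and has slack at most $2\Lambda u_e$. All values are then multiples of $\min_e u_e$, the minimum being over the edges that were floating.*

**Proof:** Every chord $e$ is a loop of $H/T$. Round it to a multiple of $u_e$. Its slack was less than $2^{\kappa_e+1}=2\Lambda u_e$, which is a multiple of $u_e$. So its new slack is at most $2\Lambda u_e$.

If a chord $e$ has exactly one end in $U_f$ for some $f\in T$, then $\kappa_e\le\kappa_f$, because $T$ has maximum weight. By (1), the edge $f$ is never displaced by more than $m2^{\kappa_f}/\Lambda\le s_f/4$. So this is a cycle walk. The last claim follows from Lemma 2.2(a). □

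After Lemmas 4.1 and 4.2, every $u_e$ is at least $\tau/(4\Lambda)\ge\Lambda^{-6J-3}$. Let $w$ be the least power of two with $w\ge(6J+3)\log\Lambda$. Then $w=O(\log^2m)$, and after Lemma 4.3 all values are multiples of $2^{-w}$.

### 4.4 Completing the rounding

**Theorem 4.4** *From any balanced vector on a network with $n$ vertices and $m$ edges, a cycle walk to an integral vector can be performed in expected time $O(m\,\ell(n,m))$. If the values are given with a common denominator $m^{O(1)}$, this holds on a word RAM with $\Theta(\log m)$-bit words.*

**Proof:** We may assume that $m$ exceeds a suitable constant, since otherwise the Fact suffices. Apply Lemmas 4.1, 4.2 and 4.3, stopping if the vector becomes integral. Put $d=m/n$.

**Case 1: $d<w^2$.** Apply Theorem 3.5, which takes expected time $O(m\log\log m)$. Here $d=O(\log^4m)$, so $\log n/\log(2+d)=\Omega(\log m/\log\log m)$. Hence $\ell(n,m)=\Omega(\log\log m)$, as required.

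**Case 2: $d\ge w^2$.** Let $D_0$ be the largest member of $\mathcal D$ that is at most $\sqrt d$, and let $W$ be the least member that is at least $\Lambda$. Then
$$d^{1/4}<D_0\le W<\Lambda^2.$$
Both $w$ and $\log W$ are powers of two, and $w\ge\log W$. So $K=w/\log W$ is an integer. Put $q_j=W^j2^{-w}$, so that $q_K=1$.

We proceed in stages $j=0,\dots,K-1$. Stage $j$ begins with all values multiples of $q_j$. Let $H_j$ consist of $T$ and those chords $e$ with $u_e<q_{j+1}$ that are still floating. An edge outside $H_j$ is either integral or a chord with $u_e\ge q_{j+1}$ that no stage has touched. In both cases its value is a multiple of $q_{j+1}$. So $(H_j,q_j,W)$ satisfies (I), and we apply Lemma 3.6 to it with the cutoff $D_0$. Afterward all values are multiples of $q_{j+1}$.

If we bucket the chords in advance by their first stage, all the $H_j$ can be built in time $O(m+\sum_j|H_j|)$, where $|H_j|$ counts edges. We claim that $\mathbf E[\sum_j|H_j|]=O(m)$.

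The edges of $T$ contribute at most $nK\le nw\le m$. Now consider a chord $e$, and let $j_0$ be the first index with $u_e<q_{j_0+1}$. At the start of stage $j_0$,
$$s_e\le2\Lambda u_e\le\Lambda q_{j_0+1}\le W^2q_{j_0}.$$
If $e\in H_j$, then $s_e\ge q_j$ at the start of stage $j$. By Lemma 2.3, the chord belongs to at most four of the $H_j$ in expectation. This proves the claim.

Summing the bound of Lemma 3.6 over the stages gives expected time
$$O\left(m\Big(1+\log\frac{\log W}{\log D_0}\Big)+nD_0w\right).$$
We have $nD_0w\le nd=m$. Also $\log W/\log D_0=O(\log m/\log d)=O(1+\log n/\log d)$. The total is $O(m\,\ell(n,m))$.

**The word RAM.** Suppose that the values have a common denominator $M=m^{O(1)}$. Every positive slack is at least $1/M$, so we skip Lemmas 4.1 and 4.2. We take $w$ to be the least power of two with $w\ge\log(2M\Lambda^2)$. Then $w=O(\log m)$ and $w\ge\log W$, and both cases go through. All values and probabilities are rationals with $O(\log m)$-bit numerators and denominators. Each coin can be flipped exactly in constant expected time by rejection sampling, and integer logarithms can be found by table lookup. □

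The network of Section 2.1 has $n+1$ vertices and between $m$ and $3m$ edges, which changes $\ell$ by at most a constant factor. Its values have the same common denominator as $x$, if there is one. Combining Lemma 2.1 with Theorems 3.5 and 4.4 gives the main result.

**Theorem 4.5** *Let $(A,B,E)$ be a bipartite graph with $n$ vertices, none isolated, and $m$ edges, and let $x\in[0,1]^E$. In the model of Section 1, a vector $X$ satisfying (P1), (P2) and (P3) can be generated in expected time*
$$O\left(m\log\Big(2+\frac{\log n}{\log(2+m/n)}\Big)\right).$$
*This is $O(m\log\log n)$ in general, and $O(m)$ when $m\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$. The bound holds on a word RAM with $\Theta(\log n)$-bit words if the $x_e$ are given with a common denominator $n^{O(1)}$.*

*If all $x_e$ are multiples of $2^{-w}$ with $w\ge1$, then expected time $O(m\log(2w))$ suffices on a word RAM with $\Theta(w+\log n)$-bit words.*

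## 5 Applications

Any algorithm that uses dependent rounding only through (P1)–(P3) can use Theorem 4.5 unchanged. We record three further consequences, all in the model of Section 1.

**Corollary 5.1 (Flows)** *Let $f$ be a real flow with integer divergences on a network with $n$ vertices and $m$ edges, given by its integer and fractional parts. In expected time $O(m\,\ell(n,m))$ we can generate an integral flow $\hat f$ with the same divergences, such that $\hat f_e\in\{\lfloor f_e\rfloor,\lceil f_e\rceil\}$ and $\mathbf E[\hat f_e]=f_e$ for all $e$.*

**Proof:** Apply Theorem 4.4 to the fractional parts, which form a balanced vector. □

This is the randomized flow rounding problem of [16].

**Corollary 5.2 (Permutation matrices)** *Given the $m$ nonzero entries of an $n\times n$ doubly stochastic matrix $P$, we can sample a permutation matrix with mean exactly $P$ in expected time $O(m\,\ell(n,m))$.*

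**Proof:** Apply Theorem 4.5 to the bipartite graph of nonzero entries, in which every $d_v$ equals 1. □

**Corollary 5.3 (General graphs)** *Let $G$ be a graph with $n$ vertices, none isolated, and $m$ edges with values $x_e\in[0,1]$. Suppose that all fractional degrees $d_v$ are integers. In expected time $O(m\,\ell(n,m))$ we can generate a subgraph that contains each edge $e$ with probability $x_e$, and in which the degree of each vertex $v$ always differs from $d_v$ by at most 1.*

**Proof:** We use a folklore splitting. Orient the edges arbitrarily, and split each vertex into one copy for its outgoing edges and one for its incoming edges. The result is bipartite, and we apply Theorem 4.5. The degree error at $v$ is an integer. It is also a sum of two numbers, each less than 1 in absolute value. □

The corresponding statement in [11] (Theorem 2.5 there) has error 2 and time $O(n+m^2)$. The smaller error comes from the splitting alone.

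## 6 Discussion

Rounding along cycles and paths goes back to the pipage rounding of Ageev and Sviridenko [1] and, in randomized form, to Srinivasan [20] and Gandhi et al. [11]. Cycle cancelling in $O(m\log n)$ time with dynamic trees is a common subroutine; see for example [2, 15]. Digit-by-digit rounding was used by Cohen [5] for flows, by Doerr [7] for dependent rounding, and by Bhattacharya, Kiss, Sidford and Wajc [4] for dynamic matchings. Doerr, Künnemann and Wahlström [8] study a hybrid of the methods of [7] and [11].

Goel, Kapralov and Khanna [12] find a perfect matching in the support of a doubly stochastic matrix in $O(m+n\log^2n)$ expected time. This is faster than Corollary 5.2 at intermediate densities, but it does not come with prescribed marginals. Another line of work makes the negative correlation quantitatively stronger, while enforcing degrees on only one side of the graph [3, 13, 14]. Those results are incomparable with ours.

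Several of our ingredients are borrowed.

- Step 2 of Coarsen is the step of [5, 7], which descends from Euler partitions [10].
- Cancelling cycles among edges of equal weight until each weight class is a forest is used by Cole, Ost and Schirra [6], for weights that are powers of two. Lemma 3.1 applies the idea to all remainders modulo $Q$.
- Cutting a tree into pieces of controlled size is standard [9]. Tree clusters and deferred tree updates also appear in [16].
- Recursion on the two halves of a word is familiar from searching and sorting integers [18, 21].

The new elements are the use of slack to contract the network until equal remainders become plentiful, the accounting for light edges in Lemma 3.4, and the exact reduction of Section 4.

Three questions remain. We do not know whether linear time is possible on sparse graphs. We do not know whether our bounds can be made worst-case. Finally, our analysis relies on the random direction of each step, so it does not speed up deterministic rounding that must never increase a linear cost. For that problem, the bound of [16] is still the best we know.
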